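# PLATEAUS IN THE MINIMIZATION OF ERROR FUNCTIONALS OVER PERCEPTRON NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how flat the sequence of infima of an error functional over Heaviside perceptron networks of increasing size can be before it drops. For every target in $L_2([0,1]^d)$, we show that $n$ perceptrons with unrestricted weights remove at most $O(n^2\log^2 n)$ times as much squared error as two perceptrons do. The constant is absolute, and the bound holds for every log-concave input distribution in any number of variables. The exponent 2 is optimal. For bounded convex target sets, a network built incrementally, two units at a time, comes within a fixed tolerance of the best $n$-unit network after $O(n^2\log^2 n)$ steps. This exponent is also optimal.

**Key words.** error functionals, Heaviside perceptron networks, rate of decrease of infima, incremental algorithms, log-concave measures, dimension-independent estimates.

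**AMS subject classifications.** 41A25, 41A17, 41A46, 68T07

## 1. Introduction

Learning by a neural network can be modeled as minimization of the distance from a set of targets over the functions that the network computes. Kainen, Kůrková, and Sanguineti [7] studied such distances under the name of *error functionals*. Using [8], they proved that the problem is well-posed in the generalized sense for networks with $n$ Heaviside perceptrons and precompact target sets. They also bounded its infimum by a multiple of $n^{-1/2}$ when some target has finite variation with respect to half-spaces.

Bounds of this kind, which go back to Maurey [13], Jones [6], and Barron [1], do not describe how the infima for different $n$ are related. That relation matters when the size of a network has to be chosen. If one or two more units bring almost no improvement, can a moderately larger network still bring a substantial one? For orthonormal bases the returns diminish, so that $n$ terms remove at most $n$ times the squared error removed by one. For general dictionaries there is no restriction: Borodin and Kopecká [3] constructed one for which every strictly decreasing null sequence is a sequence of errors.

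The usual tools do not answer the question for perceptrons. Submodularity ratios [4] and Lebesgue-type inequalities for greedy algorithms [15] are controlled by quantitative independence conditions, which fail because half-spaces can be arbitrarily close to one another. The estimates in [2] and [16] depend on the sum of the absolute outer weights of the competing network, which is not bounded in terms of its size and norm. The closest work known to us is by Zhu and Ren [17]. They restrict a ReLU network to lines and sum by parts over the points where its hyperplanes are crossed. This bounds its correlation with a smoothed parity in terms of its norm, with losses polynomial in the size and the dimension. We also work along lines, but we allow arbitrary square-integrable targets, remove the dependence on the dimension, and obtain the optimal power of the size.

Let $\Gamma_n(f)$ be the largest reduction of squared error that $n$ Heaviside perceptrons achieve on a target $f$. We prove that, up to absolute constant factors,

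$$\frac{n^2}{\log^5 n}\ \lesssim\ \sup_{d}\ \sup_{0\ne f\in L_2([0,1]^d)}\frac{\Gamma_n(f)}{\Gamma_2(f)}\ \lesssim\ n^2\log^2 n .$$

Thus returns can increase, but essentially at most quadratically. The upper bound extends to every position in the sequence of infima and, in a modified form, to convex target sets. It has no analogue when two units are replaced by one or when the target set is not convex. With Gaussian inputs, it also fails for logistic perceptrons.

Section 2 fixes notation and lists the facts we quote. Section 3 proves the main inequality, which bounds the variation of a network with respect to differences of half-spaces by its norm. Section 4 applies it to infima of error functionals and to incremental minimization. Section 5 constructs targets for which the exponents are attained.

## 2. Preliminaries

Throughout, $\mu$ is a probability measure on $\Re^d$ with a log-concave density $\varrho$. The main examples are Lebesgue measure on $[0,1]^d$ and the standard Gaussian measure. The norm and inner product of $L_2(\mu)$ are $\|.\|$ and $\langle .,.\rangle$. We write $A\lesssim B$ when $A$ is at most an absolute constant times $B$, and $A\asymp B$ when also $B\lesssim A$. The letter $c$ denotes sufficiently small positive absolute constants. Logarithms are natural.

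Let $H_d$ consist of the characteristic functions of closed half-spaces and the constants $0$ and $1$. (On the cube, the constants are themselves such characteristic functions.) The set $span_n H_d$ of linear combinations of $n$ elements of $H_d$ is the set of *Heaviside perceptron networks* with $n$ units, and $span_0H_d=\{0\}$. For a nonempty *target set* $C\subseteq L_2(\mu)$, put

$$e_C(g)=\inf_{f\in C}\|f-g\|,\qquad E_n(C)=\inf_{g\in span_nH_d}e_C(g).$$

When $C=\{f\}$ we write $e_f$ and $E_n(f)$. The *gain* of $n$ units on $f$ is

$$\Gamma_n(f)=\|f\|^2-E_n(f)^2=\sup\{\langle f,g\rangle^2:\ g\in span_nH_d,\ \|g\|\le1\}.$$

We shall use the symmetric set of normalized differences of perceptrons and its support function,

$$D_d=\left\{\frac{h-h'}{\|h-h'\|}:\ h,h'\in H_d,\ \|h-h'\|>0\right\},\qquad \|\phi\|_*=\sup_{v\in D_d}\langle\phi,v\rangle .$$

Clearly $\|\phi\|_*^2\le\Gamma_2(\phi)$. As in [7], *$D_d$-variation* $\|.\|_{D_d}$ is the Minkowski functional of the closed convex hull of $D_d$. By the separation theorem, $\|g\|_{D_d}=\sup\{\langle\phi,g\rangle:\|\phi\|_*\le1\}$.

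Two facts on log-concavity will be needed.

**(L1)** The image of $\mu$ under a surjective affine map has a log-concave density. For every affine $W:\Re^d\to\Re$, the function $s\mapsto\mu\{W>s\}$ is log-concave [14].

**(L2)** A log-concave probability density on $\Re$ or $\Re^2$ with mean zero and identity covariance is $\lesssim e^{-c|x|}$ (see [9, Theorem 2]).

## 3. Variation of networks with respect to differences of half-spaces

The next theorem places no condition on the weights of the network or on the positions of its hyperplanes.

**Theorem 3.1.** *There is an absolute constant $K\ge2$ such that, with $K_n=Kn\log(2n)$, for all positive integers $d,n$, every log-concave $\mu$, every $\phi\in L_2(\mu)$, and every $g\in span_nH_d$,*

$$|\langle\phi,g\rangle|\le K_n\,\|\phi\|_*\,\|g\|.$$

*Equivalently, $\|g\|_{D_d}\le K_n\|g\|$.*

We shall replace $\phi$ by a function of small norm that has the same inner products with the units of $g$. This function is built on the rays from a suitably chosen point, where the half-spaces are nested. Its norm is governed by how often two hyperplanes cross a ray at nearly the same place.

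In the following four lemmas, $2\le d\le n$ and $\Pi_1,\dots,\Pi_n$ are distinct hyperplanes, each having both sides of positive measure. Let $u_i\le 1/2$ be the measure of the smaller side of $\Pi_i$. Let $U_i$ be the affine function that vanishes on $\Pi_i$, is positive on that side, and is scaled so that its density $\pi_i$ under $\mu$ satisfies $\pi_i(0)=u_i$. The first lemma describes $\mu$ near one hyperplane, however small $u_i$ may be.

**Lemma 3.2.** *Fix $i\ne j$ and write $u,U,\pi$ for $u_i,U_i,\pi_i$. There exist $\alpha=\alpha_{ij}\ge0$ and affine functions $V=V_{ij}$, $Z=Z_{ij}$ such that $\Pi_j$ is the zero set of $\alpha U-V$, $|V|\le1+|Z|$, and the following hold:*

*(i) $\pi(t)\ge u/2$ for $|t|\le1/3$, $\ \pi(t)\lesssim ue^{-c|t|}$ for $t\ge-1$, and $\mu\{U>t\}\le ue^{-t}$ for $t\ge0$;*

*(ii) $\mu\{|U-s|\le\delta(1+|Z|)\}\lesssim u\delta$ for $s\ge-1$ and $0<\delta\le c$;*

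*(iii) if $J$ is the interval with endpoints $0$ and $s$, where $0\neq s\ge-1/6$, and $w=\min(|s|,1)$, then for every interval $I$,*

$$\mu\{U\in J\}\asymp uw,\qquad \mu\{U\in J,\ V/U\in I\}\lesssim uw^2|I|.$$

*Proof.* By (L1), $\pi(t)\le ue^{\lambda t}$ for some $\lambda$ and all $t$. Both half-lines have mass at least $u$, so $|\lambda|\le1$. If $\pi(t)<u/2$ for some $0<|t|\le1/3$, log-concavity gives $\pi(s)\le u2^{-s/t}$ beyond $t$. The mass of that half-line is then at most $u(e^{1/3}-1+1/(6\log2))<u$, which is impossible. The concave function $\log\mu\{U>t\}$ has derivative $-1$ at zero. This proves the first and third claims of (i).

Let $t_-=\max(-t,0)$, and let $\nu$ be the probability measure proportional to $e^{-2U_-}\mu$. It is log-concave, and its normalizing constant lies in $[u,2u]$. By the preceding bounds, under $\nu$ the second moment of $U$ is $\lesssim1$ and its variance is $\gtrsim1$.

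Write an affine function with zero set $\Pi_j$ as $\alpha U-V$ with $V=\beta+\beta'Z$, where under $\nu$ the affine function $Z$ has mean zero and variance one and is uncorrelated with $U$. Since $\Pi_j\ne\Pi_i$, we can rescale so that $|\beta|+|\beta'|=1$ and $\alpha\ge0$. By (L1) and (L2) applied to $\nu$, the joint density of $(U,Z)$ under $\mu$ satisfies

$$\pi(t,z)\lesssim u\,e^{2t_-}e^{-c|t|-c|z|}.\tag{3.1}$$

Integrating in $z$ completes (i).

(ii) For fixed $z$, the variable $t$ ranges over an interval of length $2\delta(1+|z|)$, on which $t_-\le1+\delta(1+|z|)$. For small $\delta$, integration of (3.1) gives the claim.

(iii) The first estimate follows from (i). For $t\in J$, (3.1) gives $\pi(t,z)\lesssim ue^{-c|t|/w-c|z|}$. Substitute $t=w\tau$. It then suffices to show that the image of $e^{-c|\tau|-c|z|}d\tau\,dz$ under $(\tau,z)\mapsto(\beta+\beta'z)/\tau$ has density $\lesssim 1$. Put $\sigma=(r^2+\beta'^2)^{1/2}$. By the coarea formula, the density at $r\neq 0$ is $\sigma^{-1}$ times the integral of $|\tau|e^{-c|\tau|-c|z|}$ over the line $r\tau-\beta'z=\beta$. This line is at distance $|\beta|/\sigma$ from the origin. So the density is

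$$\lesssim\sigma^{-1}e^{-c|\beta|/\sigma}\lesssim(\sigma+|\beta|)^{-1}\le1.\qquad\square$$

Next we choose the point from which the rays will start.

**Lemma 3.3.** *There is a point $y\notin\bigcup_i\Pi_i$ such that $\varrho(y)\ge e^{-6d}\sup\varrho$, $\ U_i(y)\le5n$ for all $i$, and the numbers*

$$\Lambda_{ij}=1+\frac{1+|Z_{ij}(y)|}{|U_i(y)|}$$

*satisfy $\max_{i\neq j}\Lambda_{ij}\lesssim n^2$ and $\sum_{i\ne j}\Lambda_{ij}\lesssim n^2\log n$.*

*Proof.* Choose $y$ according to $\mu$. Integrating $\varrho((x+x_0)/2)\ge\sqrt{\varrho(x)\varrho(x_0)}$ in $x$ gives $\int\sqrt\varrho\le2^d/\sqrt{\sup\varrho}$. So the condition on $\varrho(y)$ fails with probability at most $2^de^{-3d}<1/10$. By Lemma 3.2 (i), the condition on the $U_i(y)$ fails with probability at most $ne^{-5n}<1/10$.

By Lemma 3.2 (ii), $\Lambda_{ij}$ exceeds $t$ with probability $\lesssim1/t$. Hence there is $t_0\asymp n^2$ such that, with probability at least $9/10$, no $\Lambda_{ij}$ exceeds $t_0$. The mean of $\min(\Lambda_{ij},t_0)$ is $\lesssim\log n$, and Markov's inequality for the sum of these minima finishes the proof. □

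Move the origin to $y$ and put $\varepsilon=1/(30n)$. The function $\ell_i=1-U_i/U_i(0)$ is linear, and $\Pi_i=\{\ell_i=1\}$. Let $h_i$ be the characteristic function of $\{\ell_i\ge1\}$. The slab $S_i=\{1\le\ell_i\le1+\varepsilon\}$ is the set where $U_i$ lies between $0$ and $s_i=-\varepsilon U_i(0)\ge-1/6$. Put $p_i=\mu(S_i)$ and $w_i=\min(|s_i|,1)$. Since $w_i\ge\varepsilon/\Lambda_{ij}$ for every $j\ne i$, the two lemmas give

$$p_i\asymp u_iw_i,\qquad w_i\gtrsim n^{-3},\qquad \sum_i\frac1{w_i}\lesssim n^2\log n.\tag{3.2}$$

Write $x=r\omega$ with $|\omega|=1$, and let $\mathbf E$ denote expectation with respect to the distribution of $\omega$ under $\mu$. Given $\omega$, the radius has a density $m(r)$ proportional to $r^{d-1}\varrho(r\omega)$. For $r\le r'\le(1+\varepsilon)^2r$ we have

$$\varrho(r\omega)\ge\varrho(r'\omega)^{r/r'}\varrho(0)^{1-r/r'}\ge e^{-12d\varepsilon}\varrho(r'\omega).$$

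As $d\le n$, it follows that

$$m(r')\le2m(r)\qquad\text{for } r\le r'\le(1+\varepsilon)^2r.\tag{3.3}$$

Let $q(r)=\int_r^\infty m$ and $\kappa(r)=q(r)-q((1+\varepsilon)r)$. Then $\kappa(0)=\kappa(\infty)=0$, and $|\kappa'|\le2m$ by (3.3). Let $r_i$ be the radius at which the ray meets $\Pi_i$, with $r_i=\infty$ if it does not. The functions $q_i=q(r_i)$ and $\kappa_i=\kappa(r_i)$ of $\omega$ are the conditional probabilities of $\{\ell_i\ge1\}$ and $S_i$. They satisfy

$$|\kappa_i-\kappa_j|\le2|q_i-q_j|,\qquad \kappa_i\le2\min(q_i,1-q_i),\tag{3.4}$$

$$\mathbf E\,\kappa_i=p_i,\qquad \mathbf E\,|q_i-q_j|=\|h_i-h_j\|^2.\tag{3.5}$$

For $i\ne j$, define

$$Q_{ij}=\frac{\kappa_i}{|q_i-q_j|}\in[0,\infty],\qquad A_{ij}=w_i(\alpha_{ij}+\Lambda_{ij}),\qquad \theta_{ij}=\frac{\Lambda_{ij}}{\alpha_{ij}+\Lambda_{ij}},$$

with $Q_{ij}=0$ when $\kappa_i=0$. A large value of $Q_{ij}$ means that the two crossings nearly coincide. The next lemma bounds the weight of such rays. We write $\mathbf E[X;B]$ for the integral of $X$ over the event $B$.

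**Lemma 3.4.** *For $i\ne j$ and $t\ge32$, $\ \mathbf E[\kappa_i;\,Q_{ij}\ge t]\lesssim p_iA_{ij}/t$.*

*Proof.* Consider a ray with $Q_{ij}\ge t$, and let $\delta=\min(|r_j/r_i-1|,\varepsilon/2)$. Since $\ell_i\ne\ell_j$, we have $\delta>0$ for almost all such rays. The interval of length $\delta r_i$ that starts at $r_i$ and extends towards $r_j$ has conditional probability at most $\kappa_i/t$. By (3.3), $m\le2\kappa_i/(t\delta r_i)$ at every point of $[r_i,(1+\varepsilon)r_i]$ outside that interval. So the part of $S_i$ where $\ell_i-1\le t\delta/8$ has conditional probability at most $\kappa_i(1/t+1/4)\le\kappa_i/2$.

In particular $t\delta/8<\varepsilon$. Hence $\delta<\varepsilon/4$, and so $\delta=|r_j/r_i-1|$. On the remaining part of $S_i$ we have $|\ell_i-\ell_j|=(r/r_j)\delta\le2\delta\le16(\ell_i-1)/t$. Integrating over the rays gives

$$\mathbf E[\kappa_i;\,Q_{ij}\ge t]\le2\mu\left\{x\in S_i:\ \left|\frac{\ell_j(x)-1}{\ell_i(x)-1}-1\right|\le\frac{16}t\right\}.$$

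In the notation of Lemma 3.2, let $W=\alpha U-V$. Then $\ell_i-1=-U/U(0)$, $\ \ell_j-1=-W/W(0)$, and $|W(0)/U(0)|\le\alpha+\Lambda_{ij}$. Thus, on the last set, $V/U=\alpha-W/U$ lies in a fixed interval of length at most $32(\alpha+\Lambda_{ij})/t$. Apply Lemma 3.2 (iii) and (3.2). □

When $\theta_{ij}$ is small, the two half-spaces are close. The important estimate below is the last one, in which the difference of the measures of the slabs is compared with $p_i$ rather than with the possibly much larger $u_i$.

**Lemma 3.5.** *There is an absolute constant $\theta_0>0$ such that if $\theta=\theta_{ij}\le\theta_0$, then $u_j/u_i$ and $p_j/p_i$ lie in $[1/2,2]$, and*

$$\|h_i-h_j\|^2\lesssim\theta u_i,\qquad|u_i-u_j|\lesssim\theta u_i,\qquad|p_i-p_j|\lesssim\sqrt\theta\,p_i .$$

*Proof.* Keep the notation of Lemma 3.2, and put $\bar U=U-V/\alpha$ and $\lambda=\bar U(0)/U(0)$. Since $1/\alpha\le\Lambda_{ij}/\alpha\le2\theta$, we have $|\bar U-U|\le2\theta(1+|Z|)$ and $|\lambda-1|\le2\theta$. By Lemma 3.2 (ii), for $s\ge-1$ the sets $\{U>s\}$ and $\{\bar U>s\}$ differ by a set of measure $\lesssim\theta u$. As $\lambda>0$, the case $s=0$ gives the first two estimates.

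Let $G(s)=\mu\{U>s\}$ and $\bar G(s)=\mu\{\bar U>s\}$. Then $|G-\bar G|\lesssim\theta u$ on $[-1,\infty)$, and

$$p_i=|G(0)-G(s_i)|,\qquad p_j=|\bar G(0)-\bar G(\lambda s_i)|.$$

Lemma 3.2 (i) gives $|G(s_i)-G(\lambda s_i)|\lesssim\theta uw_i$. If $s_i>1/6$, then $p_i\asymp u$ and the third estimate follows. Otherwise $|\lambda s_i|\le\min(1/5,2w_i)$, and it suffices to prove that $|G'-\bar G'|\lesssim\sqrt\theta\,u$ almost everywhere on $[-1/5,1/5]$.

The concave function $\log(\pi/u)$ is bounded on $[-1/3,1/3]$, so it is Lipschitz on $[-1/4,1/4]$, with absolute constants. On the latter interval $G\asymp u$. Hence $(\log G)'=-\pi/G$ is bounded and Lipschitz there, and $|\log\bar G-\log G|\lesssim\theta$. By (L1), $\log\bar G$ is concave, so its derivative at $s\in[-1/5,1/5]$ lies between its difference quotients with steps $\pm\sqrt\theta$. Each of these is within $O(\sqrt\theta)$ of $(\log G)'(s)$. This gives the bound on $G'-\bar G'$.

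The assertion about the two ratios follows by decreasing $\theta_0$. □

*Proof of Theorem 3.1.* The mean of $\phi$ is at most $\|\phi\|_*$ in absolute value, and subtracting it at most doubles $\|\phi\|_*$. So we may assume that $\phi$ has mean zero and $\|\phi\|_*\le1$. After combining or adding units, we may also assume that $n\ge2$ and that $g$ is a linear combination of $1$ and of half-spaces bounded by distinct hyperplanes $\Pi_1,\dots,\Pi_n$, each with both sides of positive measure.

On the $2n$ sides, the numbers $F(h)=\langle\phi,h\rangle$ satisfy

$$F(1-h)=-F(h),\qquad|F(h)|\le\|h\|,\qquad|F(h)-F(h')|\le\|h-h'\|.\tag{3.6}$$

It suffices to construct from (3.6) a function $\psi$ of mean zero with $\langle\psi,h\rangle=F(h)$ for these sides and $\|\psi\|\lesssim n\log n$, since then $\langle\phi,g\rangle=\langle\psi,g\rangle$.

This task depends only on the joint distribution of the characteristic functions, because $\psi$ can be replaced by its conditional expectation given them. So we may replace $\mu$ by its marginal on the span of the normals, multiplied by a one-dimensional Gaussian measure if that span is a line. Then $2\le d\le n$ and the lemmas apply. Put $F_i=F(h_i)$, so that $|F_i|\le\sqrt{u_i}$, and put $b_i=u_i/p_i^2$.

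*Step 1: removing nearly coincident crossings.* For $M\ge32$, define

$$B_{ij}=\{Q_{ij}>M(1+A_{ij})\},\qquad \zeta_i=4\sum_{k\ne l}\min(1,u_i/u_k)\,\kappa_k\,\mathbf 1_{B_{kl}} .$$

By Lemma 3.4, $\mathbf E[\kappa_k;B_{kl}]\lesssim u_k/M$, and so $\mathbf E\zeta_i\lesssim n^2u_i/M$. By (3.2), we can fix $M\asymp n^8$ such that $\mathbf E\zeta_i\le w_ip_i/2$ for all $i$. Let

$$\tilde\kappa_i=\max(\kappa_i-\zeta_i,0),\qquad \tilde p_i=\mathbf E\tilde\kappa_i\in[p_i/2,p_i],\qquad \Phi_i=F_i\tilde\kappa_i/\tilde p_i .$$

Then $\mathbf E\Phi_i=F_i$, $\ \Phi_i^2\le4b_i\kappa_i^2$, and $\Phi_i=0$ on every $B_{ij}$.

*Step 2: close pairs.* Suppose that $\theta=\theta_{ij}\le\theta_0$. The value $\zeta_j$ lies between $\zeta_i$ and $(u_j/u_i)\zeta_i$, so Lemma 3.5 gives

$$|\tilde\kappa_i-\tilde\kappa_j|\le|\kappa_i-\kappa_j|+|\min(\kappa_i,\zeta_i)-\min(\kappa_i,\zeta_j)|\lesssim|\kappa_i-\kappa_j|+\theta\kappa_i .\tag{3.7}$$

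Taking expectations and using (3.4), (3.5), and Lemma 3.5, we get $|\tilde p_i-\tilde p_j|\lesssim\theta u_i\lesssim\theta p_i/w_i$. We also have

$$|\tilde p_i-\tilde p_j|\le|p_i-p_j|+\mathbf E\zeta_i+\mathbf E\zeta_j\lesssim(\sqrt\theta+w_i)p_i.$$

Use the first bound when $\sqrt\theta\le w_i$ and the second otherwise. In both cases $|\tilde p_i-\tilde p_j|\lesssim\sqrt\theta\,p_i$. Since $|F_i-F_j|\lesssim\sqrt{\theta u_i}$ by (3.6), it follows that $|F_i/\tilde p_i-F_j/\tilde p_j|\lesssim\sqrt{\theta b_i}$. Together with (3.7) and $b_j\asymp b_i$, this yields

$$(\Phi_i-\Phi_j)^2\lesssim b_i\left(\theta\kappa_i^2+(\kappa_i-\kappa_j)^2\right).\tag{3.8}$$

*Step 3: all pairs.* Let $Y_{ij}=b_i\theta_{ij}\kappa_iQ_{ij}$ when $32\le Q_{ij}\le M(1+A_{ij})$, and $Y_{ij}=0$ otherwise. Outside $B_{ij}$,

$$b_i\theta_{ij}\kappa_i^2\le|q_i-q_j|\,(32b_i\kappa_i+Y_{ij}).\tag{3.9}$$

We claim that for all $i\ne j$,

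$$(\Phi_i-\Phi_j)^2\lesssim|q_i-q_j|\,(b_i\kappa_i+b_j\kappa_j+Y_{ij}+Y_{ji}).\tag{3.10}$$

If both $\theta_{ij}$ and $\theta_{ji}$ exceed $\theta_0$, then Step 1 and (3.9) bound $\Phi_i^2$ and $\Phi_j^2$ separately. Otherwise we may assume that $\theta_{ij}\le\theta_0$. On $B_{ij}$, (3.4) and $u_j\ge u_i/2$ give $\kappa_j\le2\kappa_i\le\zeta_j$, so $\Phi_i=\Phi_j=0$. Outside $B_{ij}$, the claim follows from (3.8), (3.9), and $(\kappa_i-\kappa_j)^2\le2|q_i-q_j|(\kappa_i+\kappa_j)$.

By (3.4) we also have

$$\Phi_i^2\le8b_i\kappa_i\min(q_i,1-q_i).\tag{3.11}$$

*Step 4: the function $\psi$.* For each ray, let $\Psi_\omega$ be the piecewise linear interpolant on $[0,1]$ of the values $\Psi_\omega(0)=\Psi_\omega(1)=0$ and $\Psi_\omega(q_i)=\Phi_i$. By (3.10) and (3.11), coinciding nodes receive equal values. Define

$$\psi(r\omega)=\Psi_\omega'(q(r)).$$

Given $\omega$, the variable $q(r)$ is uniform on $[0,1]$, and $h_i$ is almost surely the characteristic function of $\{q(r)\le q_i\}$. Each node borders at most two intervals, so (3.10) and (3.11) give

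$$\|\psi\|^2=\mathbf E\int_0^1(\Psi_\omega')^2\lesssim\sum_ib_ip_i+\sum_{i\ne j}\mathbf EY_{ij}.$$

Since $b_ip_i\asymp1/w_i$, the first sum is $\lesssim n^2\log n$ by (3.2).

For the second sum, split the range of $Q_{ij}$ into dyadic intervals $[t,2t)$ with $32\le t\le M(1+A_{ij})$. By (3.5) and Lemma 3.4, each contributes $\lesssim p_i\min(t,A_{ij})$ to the expectation of $\kappa_iQ_{ij}$. The terms with $t\le A_{ij}$ form a geometric series, and there are $O(\log M)$ others. Hence

$$\mathbf EY_{ij}\lesssim b_i\theta_{ij}\,p_iA_{ij}\log M\lesssim\Lambda_{ij}\log n .$$

Lemma 3.3 now gives $\|\psi\|^2\lesssim n^2\log^2n$. Finally, $\psi$ has mean $\mathbf E\Psi_\omega(1)=0$, and $\langle\psi,h_i\rangle=\mathbf E\Psi_\omega(q_i)=F_i$. □

## 4. Decrease of infima when two perceptrons are added

Let $C$ be convex. For $g\in L_2(\mu)$, let $f$ be the point of the closure of $C$ nearest to $g$, and call $\phi=f-g$ the *residual* of $g$. For every $v$,

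$$e_C(g+v)^2\le e_C(g)^2-2\langle\phi,v\rangle+\|v\|^2.\tag{4.1}$$

If $\phi^*=f^*-g^*$ is the residual of another function $g^*$, then $\langle\phi,f^*-f\rangle\ge0$ by convexity. This can be rewritten as

$$2\langle\phi,g^*-g\rangle\ge e_C(g)^2-e_C(g^*)^2+\|\phi-\phi^*\|^2.\tag{4.2}$$

The next theorem shows that any later drop of the infima forces a definite decrease within the next two units.

**Theorem 4.1.** *Let $C\subseteq L_2(\mu)$ be nonempty, convex, and bounded. Let $0\le n<m$, and suppose that $\Delta=E_n(C)^2-E_m(C)^2>0$. Then*

$$E_n(C)^2-E_{n+2}(C)^2\ \ge\ \frac1{K_{n+m}^2}\left(\frac{\Delta}{\sqrt\Delta+2\,\mathrm{diam}\,C}\right)^2 .$$

*In particular, for every $f\in L_2(\mu)$ and all $0\le n<m$,*

$$E_n(f)^2-E_m(f)^2\ \lesssim\ m^2\log^2(2m)\,\left(E_n(f)^2-E_{n+2}(f)^2\right).$$

*Proof.* Take $g\in span_nH_d$ and $g^*\in span_mH_d$ with $\Delta'=e_C(g)^2-e_C(g^*)^2>0$. Put $s=\|\phi-\phi^*\|$ and $\delta=\mathrm{diam}\,C$. The function $g^*-g$ belongs to $span_{n+m}H_d$ and has norm at most $s+\delta$. By Theorem 3.1 and (4.2),

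$$K_{n+m}\|\phi\|_*\ge\frac{\Delta'+s^2}{2(s+\delta)}\ge\frac{\Delta'}{\sqrt{\Delta'}+2\delta},$$

where the last step uses $\Delta'+s^2\ge\max(\Delta',2s\sqrt{\Delta'})$. Applying (4.1) to multiples of elements of $D_d$ gives $E_{n+2}(C)^2\le e_C(g)^2-\|\phi\|_*^2$. Now let $g$ and $g^*$ run through minimizing sequences. □

The following two examples on $[0,1]^d$ show that the second unit and the convexity of $C$ are both needed.

First, let $f$ be the normalized characteristic function of the slab $|x_1-1/2|\le\tau/2$, where $0<\tau<1$. Integration along lines parallel to the first axis shows that the slab contains at most a fraction $2\tau$ of the measure of any half-space. So $\Gamma_1(f)\le2\tau$, whereas $\Gamma_2(f)=1$.

Second, fix $m$ and let $f_1=\sqrt2\cos(\pi Tx_1)$, with $T$ a positive integer. Then $|\langle f_1,h-h'\rangle|\le\min(2/T,\sqrt2\|h-h'\|^2)$, so $\|f_1\|_*^2\le3/T$. By Theorem 3.1, $E_{m-1}(f_1)\to1$ as $T\to\infty$. Let $f_2\in span_mH_d$ be a step function of $x_1$ with $m$ interior jumps. An element of $span_{m-1}H_d$ has fewer jumps on each line, so $f_2$ can be scaled to satisfy $E_{m-1}(f_2)\ge1$. For $C=\{f_1,f_2\}$, the infima $E_0(C),\dots,E_{m-1}(C)$ are then arbitrarily close to $1$, while $E_m(C)=0$.

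We turn to networks built step by step. Let $C$ lie in the ball of radius $R>0$ about zero. Call a sequence $\{g_k\}$ *incremental for $C$* if $g_0=0$ and, for $k\ge1$,

$$g_k\in M_k=\{ag_{k-1}+v:\ a\in\Re,\ v\in span_2H_d\},\qquad e_C(g_k)^2\le\inf_{g\in M_k}e_C(g)^2+R^2/k^2 .$$

Thus $g_k$ has at most $2k$ units, and no unit is moved after it has been chosen. The recursion in the next proof is the standard one for relaxed greedy algorithms [6], [2], [16]. Theorem 3.1 allows it to be used without any assumption on the variation of the targets.

**Theorem 4.2.** *Let $C$ be a nonempty convex subset of the ball of radius $R$ about zero in $L_2(\mu)$, and let $\{g_k\}$ be incremental for $C$. For all positive integers $n$ and $k$,*

$$e_C(g_k)^2\le E_n(C)^2+\frac{104\,R^2K_n^2}{k+1}.$$

*Proof.* Since $0\in M_k$, we have $e_C(g_k)^2\le2R^2$, and so $\|g_k\|\le3R$. Take $g^*\in span_nH_d$ with $e_C(g^*)\le R$, so that $\|g^*\|\le2R$. Put $L=2RK_n$ and $\Delta_k=e_C(g_k)^2-e_C(g^*)^2$.

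By Theorem 3.1, the residual $\phi$ of $g_{k-1}$ satisfies $L\|\phi\|_*\ge\langle\phi,g^*\rangle$. For $t\in[0,1]$, apply (4.1) to the functions $(1-t)g_{k-1}+tLv$ with $v\in D_d$, optimize over $v$, and use (4.2). This gives

$$\Delta_k\le(1-t)\Delta_{k-1}+t^2(L+3R)^2+R^2/k^2 .$$

For $t=2/(k+1)$, the last two terms add up to at most $26t^2R^2K_n^2$. Induction yields $\Delta_k\le104R^2K_n^2/(k+1)$. Take the infimum over $g^*$. □

## 5. Targets with increasing returns

On $[0,1]$, a network with $n$ units is a combination of at most $n+1$ orthogonal elements of $D_1$, so $\Gamma_n\le(n+1)\Gamma_2$. We now show that no bound of order $n^{2-\eta}$, $\eta>0$, holds uniformly in $d$.

The construction starts in the Gaussian plane, with a multiple of $\mathrm{Re}\,(x_1+ix_2)^k$. Expansions of polynomials along equally spaced directions are classical [11], and the special behavior of harmonic functions in ridge approximation was studied by Oskolkov [12]. Here a *ridge function* is a square-integrable function of one linear form.

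**Proposition 5.1.** *Let $\mu$ be the standard Gaussian measure on $\Re^2$ and let $k\ge5$ be odd. There is an odd polynomial $P$ with $\|P\|=1$, equal to a sum of $k$ ridge polynomials of degree $k$, such that:*

*(i) $\langle P,v\rangle^2\lesssim k2^{-k}\|v\|^2$ for every sum $v$ of two ridge functions;*

*(ii) $\|P-g\|\le1/8$ for some Heaviside perceptron network $g$ with $O(k^22^{k/2})$ units.*

*Proof.* Let $\chi$ be the Hermite polynomial of degree $k$ and norm one, and let $\chi_\theta(x)=\chi(x_1\cos\theta+x_2\sin\theta)$. We use the following standard facts [5]. One has $\langle\chi_\theta,\chi_{\theta'}\rangle=\cos^k(\theta-\theta')$, $\ \|\chi'\|=\sqrt k$, and $\|\chi\|_{L_4}\le3^{k/2}$. Ridge Hermite polynomials of different degrees are orthogonal. Define

$$P=\frac{2^{(k-1)/2}}k\sum_{j=0}^{k-1}(-1)^j\chi_{\pi j/k}.\tag{5.1}$$

When $\cos^k$ is expanded in exponentials, only the frequencies $\pm k$ survive the summation over $j$. Hence

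$$\langle P,\chi_\theta\rangle=2^{(1-k)/2}\cos k\theta,\tag{5.2}$$

and (5.1) then gives $\|P\|=1$.

(i) Projecting onto Hermite degree $k$, we may assume that $v$ lies in the span of $\chi_\theta$ and $\chi_{\theta'}$, where $0<\delta=|\theta-\theta'|\le\pi/2$. The functions $\chi_\theta\pm\chi_{\theta'}$ are orthogonal, with squared norms $2(1\pm\cos^k\delta)$. Moreover,

$$1-\cos^k\delta\ge1-e^{-k\delta^2/2}\gtrsim\min(1,k\delta^2).$$

By (5.2), the squared norm of the projection of $P$ onto their span is

$$\lesssim2^{-k}\left(1+\frac{\min(1,k^2\delta^2)}{\min(1,k\delta^2)}\right)\lesssim k2^{-k}.$$

(ii) Divide $[-4\sqrt k,4\sqrt k]$ into $N\ge32k$ equal intervals. Replace $\chi$ by its average on each interval and by zero outside their union. This takes $N+1$ units. The Gaussian density varies by a factor of at most $e$ on each interval, so by the Poincaré inequality the error on their union is $\lesssim(\sqrt k/N)\|\chi'\|=k/N$. By Hölder's inequality, the error outside is at most $3^{k/2}e^{-2k}\le4^{-k}$. Substitution in (5.1) gives a network with $k(N+1)$ units and error at most $2^{k/2}(O(k/N)+4^{-k})$. A suitable $N\asymp k2^{k/2}$ makes this at most $1/8$. □

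The example passes to the cube through the central limit theorem. Some care is needed, because the competing half-spaces may depend on all the coordinates.

**Theorem 5.2.** *For every sufficiently large $n$ and every $d$ sufficiently large in terms of $n$, there is a continuous function $f$ on $[0,1]^d$, of mean zero and norm one, such that*

$$E_n(f)\le\frac13,\qquad\Gamma_2(f)\lesssim\frac{\log^5n}{n^2}.$$

*Proof.* Choose an odd $k$ with $k^22^{k/2}\asymp n$ such that the network $g$ of Proposition 5.1 has at most $n$ units. Then $\rho^2=k2^{-k}$ satisfies $\rho^2\lesssim n^{-2}\log^5n$. Truncating the values of $P$ symmetrically gives a bounded, continuous, odd function $f_0$ within $2^{-k}$ of $P$ in the Gaussian norm. In the Gaussian plane,

$$\|f_0-g\|<\|f_0\|/3,\qquad|\langle f_0,v\rangle|\lesssim\rho\|v\|\quad\text{for }v\in span_2H_2.\tag{5.3}$$

On the cube, let $\xi_l=\sqrt{12}(x_l-1/2)$. Let $X=(X_1,X_2)$ consist of the sums of the $\xi_l$ over two disjoint blocks of $\lfloor d/2\rfloor$ indices, normalized to have variance one. The function $f_d=f_0(X)$ has mean zero by symmetry, and $g(X)\in span_nH_d$. By the central limit theorem, $\|f_d\|$ and $\|f_d-g(X)\|$ converge to their Gaussian counterparts as $d\to\infty$. Theorem 3.1 gives $\Gamma_2(f_d)\le K_2^2\|f_d\|_*^2$. It therefore suffices to show that $\limsup_d\|f_d\|_*\lesssim\rho$ and to take $f=f_d/\|f_d\|$.

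Suppose that this upper limit is positive. Take a sequence of dimensions and of pairs $h,h'\in H_d$ along which it is attained. Since $|\langle f_d,h-h'\rangle|\le\sup|f_0|\,\|h-h'\|^2$, the norms $\|h-h'\|$ stay bounded away from zero. Write the half-spaces as $\{L_1\ge a_1\}$ and $\{L_2\ge a_2\}$, where $L_1,L_2$ are linear forms in $\xi$ with unit coefficient vectors.

At most $2\sqrt d$ indices carry a coefficient larger than $d^{-1/4}$ in absolute value in either form. Their contribution to $X$ tends to zero in $L_2$. Their contribution to $L=(L_1,L_2)$ has bounded variance and is independent of the other coordinates. By the Lindeberg theorem, the contribution of the other coordinates to $(X,L)$ has a jointly Gaussian limit along a subsequence.

Passing to a further subsequence, we may thus assume that $a_1,a_2$ converge in $[-\infty,\infty]$ and that $(X,L)$ converges in distribution to $(Y,AY+\Xi)$. Here $Y$ is standard Gaussian in $\Re^2$, $A$ is a matrix, and $\Xi$ is independent of $Y$. By (L1) and (L2), the densities of $L_1$ and $L_2$ are uniformly bounded, so their limits have no atoms. For each value of $\Xi$, the difference of the two limiting characteristic functions is an element $v_\Xi$ of $span_2H_2$. Taking expectations over $\Xi$ and using (5.3), we obtain

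$$\lim\langle f_d,h-h'\rangle=\mathbf E\langle f_0,v_\Xi\rangle\lesssim\rho\,(\mathbf E\|v_\Xi\|^2)^{1/2}=\rho\lim\|h-h'\|.\qquad\square$$

Theorems 4.1 and 5.2 together determine the exponent.

**Corollary 5.3.** *For $n\ge2$, let $\mathcal R_n$ be the least number such that $\Gamma_n(f)\le\mathcal R_n\Gamma_2(f)$ for all $d$ and all $f\in L_2([0,1]^d)$. Then*

$$n^2/\log^5n\ \lesssim\ \mathcal R_n\ \lesssim\ n^2\log^2n .$$

The targets of Theorem 5.2 have a long plateau. By Theorem 4.1, they satisfy $\Gamma_m(f)\lesssim(m/n)^2\log^7n$ for all $m\le n$. So the infima stay close to $1$ while $m$ is small compared with $n/\log^{7/2}n$, and they have fallen to at most $1/3$ by $m=n$.

The next proposition shows that the quadratic number of steps in Theorem 4.2 is needed as well.

**Proposition 5.4.** *For every sufficiently large $n$, there are a target $f$ on a cube with $\|f\|^2\le5/4$, an integer $N\gtrsim n^2/\log^5n$, and a sequence $\{g_k\}$ incremental for $\{f\}$, with $R=\|f\|$, such that*

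$$E_n(f)^2\le1/2,\qquad e_f(g_N)^2=1.$$

*This remains true if the tolerances $R^2/k^2$ are replaced by any prescribed positive numbers.*

*Proof.* Let $f_1$ on $[0,1]^d$ be given by Theorem 5.2. Choose $b>0$ with $\Gamma_2(f_1)\le b^2\asymp n^{-2}\log^5n$, and let $N=\lfloor1/(4b^2)\rfloor$. Add a variable $t\in[0,1]$. For $1\le l\le N$, put $t_l=l/(N+1)$, and let $v_l$ be the normalized characteristic function of the slab $t_l\le t\le t_l+\tau$, where $\tau$ is small. Define

$$f=f_1+b\sum_{l\le N}v_l,\qquad g_k=b\sum_{l\le k}v_l\quad(k\le N).$$

Then $\|f\|^2\le5/4$ and $e_f(g_k)^2=1+(N-k)b^2$. Approximating $f_1$ alone gives $E_n(f)^2\le1/9+1/4+o(1)$ as $\tau\to0$. It remains to prove, for each $k\le N$, that

$$\liminf_{\tau\to0}\ \inf_{g\in M_k}e_f(g)^2\ge1+(N-k)b^2.\tag{5.4}$$

Indeed, for small $\tau$ the functions $g_0,\dots,g_N$ then begin an incremental sequence.

Let $\tau\to0$, and consider functions $g=ag_{k-1}+a_1h_1+a_2h_2$ of bounded norm. Along a subsequence, the boundaries of $h_1,h_2$ converge to hyperplanes $\Pi_1,\Pi_2$.

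Suppose that $l\ge k$ and that one of these, say $\Pi_1$, differs from $\{t=t_l\}$. Given $\eta>0$, there are $\sigma>0$ and a set $\Omega\subseteq[0,1]^d$ of measure at least $1-\eta$ such that, eventually, $h_1$ and $g_{k-1}$ are constant on each segment $\{x\}\times[t_l-\sigma,t_l+\sigma]$ with $x\in\Omega$. On such a segment $g$ has at most one jump. So, almost everywhere in the slab, the value of $g$ persists on an interval of length at least $\sigma-\tau$. The integral of $g^2$ over $\Omega\times[t_l,t_l+\tau]$ is therefore $O(\tau/\sigma)$. As $\eta$ is arbitrary, the $l$th slab contributes at least $b^2-o(1)$ to $e_f(g)^2$.

If this applies to every $l\ge k$, the slabs contribute at least $(N-k+1)b^2-o(1)$. For $t$ outside the slabs, $g(\cdot,t)\in span_2H_d$, so the rest of the cube contributes at least $1-b^2-o(1)$.

Otherwise $\Pi_1=\Pi_2=\{t=t_l\}$ for one $l\ge k$, and the other slabs contribute at least $(N-k)b^2-o(1)$. Now $g(\cdot,t)$ is constant for all $t$ outside a set of measure $o(1)$. Since $f_1$ has mean zero, the complement of the slabs contributes at least $1-o(1)$. In both cases (5.4) follows. □

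Finally, Theorem 4.1 depends on the activation function. Let $\sigma$ be the logistic sigmoid, and choose $b$ at which none of its first $k$ derivatives vanishes. By the finite-difference argument of [10], every polynomial of degree $k$ in $t$ is a limit, as $\tau\to0$, of linear combinations of $\sigma(j\tau t+b)$, $0\le j\le k$. The derivatives of $\sigma$ are bounded, so the convergence holds in the Gaussian norm. Hence the infimum of $e_P$ over networks with $k(k+1)$ logistic perceptrons is zero, while by Proposition 5.1 (i) two such perceptrons gain only $O(k2^{-k})$. Table 5.1 collects the resulting comparisons.

**Table 5.1.** *Largest ratio of the gain of $n$ units to the gain of two units.*

| Activation | Input distribution | Ratio |
|---|---|---|
| Heaviside | uniform on $[0,1]$ | at most $n+1$ |
| Heaviside | uniform on $[0,1]^d$, supremum over $d$ | $n^{2+o(1)}$ |
| Heaviside | Gaussian on $\Re^2$ | $n^{2+o(1)}$ |
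| Heaviside | any log-concave distribution | $O(n^2\log^2n)$ |
| logistic | Gaussian on $\Re^2$ | at least $2^{(1-o(1))\sqrt n}$ |

We have not determined the correct power of $\log n$ in Corollary 5.3, and the proof of Theorem 5.2 gives no estimate of the dimension it requires.
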